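# HOW MUCH INDEPENDENCE DO LINEAR COMBINATIONS OF ORDER STATISTICS NEED?

Claude

*Autonomous unpublished manuscript*

Let $T_n$ be a linear combination of the order statistics of $n$ uniform random variables, any $k_n$ of which are independent. We allow all coefficient arrays with bounded tail sums, and determine how large $k_n$ must be for the classical limit theorems to hold for every such array and every such sample. The fluctuations about the classical mean are of order at most $n^{-1/2}$ if and only if $\liminf k_n/n>0$. The central limit theorem holds if and only if $k_n/n\to1$, and the same is true of the large deviation upper bound. The large deviation lower bound needs full independence: there is an $(n-1)$-wise independent sample whose alternating sum of order statistics always lies in $[1/4,3/4]$. For the moderate deviation principle we prove that $k_n/n\to1$ is necessary, and leave its sufficiency open.

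*Keywords:* linear combinations of order statistics, $k$-wise independence, central limit theorem, large deviation, moderate deviation

*Classification:* 62G30, 60F05, 60F10

## 1. INTRODUCTION

Let $U_1,\dots,U_n$ be uniform on $(0,1)$, with order statistics $U_{n,1}\le\dots\le U_{n,n}$ and spacings $D_j=U_{n,j}-U_{n,j-1}$, where $U_{n,0}=0$ and $U_{n,n+1}=1$. An L-statistic can be written as

$$T_n=\sum_{i=1}^nc_{n,i}U_{n,i}=\sum_{j=1}^{n+1}B_{n,j}D_j,\qquad B_{n,j}=\sum_{i=j}^nc_{n,i}.\tag{1.1}$$

Let $m_n$ and $\sigma_n^2$ be the mean and variance of the numbers $B_{n,1},\dots,B_{n,n+1}$. We call the array *bounded* if $\sup_{n,j}|B_{n,j}|<\infty$. We write $\mathcal P_{n,k}$ for the set of joint laws under which any $k$ of the $U_i$ are independent, and $\mathbb P_0$ for the fully independent law.

Several lines of earlier work are relevant. *Independent samples:* Hecker [9] characterized the asymptotic normality of (1.1). Boistard [4] and Gao and Zhao [8] obtained large and moderate deviations for weights generated by a score function. Miao and Ma [13] proved both principles for (1.1) under conditions that do not involve the order of the $B_{n,j}$, so the weights may oscillate freely. *Dependent samples:* Rychlik [16] bounded the means of L-statistics given only the marginals, and Kemperman [12] treated a single order statistic under $k$-wise independence. *Sums under limited independence:* A fixed $k$ does not give the central limit theorem (Janson [11], Bradley and Pruss [5]; see also [3]), while $k_n\to\infty$ does for bounded summands. Threshold events are studied in [1, 7], and tail bounds in [6, 15, 17].

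The statements in [13] mention only the uniform marginals. Independence is understood, and enters through the exponential representation of the spacings. We ask how much of it is needed. The results on sums do not answer this, because with oscillating weights the removal of one observation can change $T_n$ by a constant.

We say that a property *holds at level* $(k_n)$ if it holds for every bounded array and every choice of $\mathbb P_n\in\mathcal P_{n,k_n}$. The large deviation bounds are taken in the following form: for all $x\in\mathbb R$ and $\varepsilon>0$,

$$\mathbb P_n(T_n>x)\le e^{o(n)}\,\mathbb P_0(T_n>x-\varepsilon),\tag{U}$$

$$\mathbb P_n(T_n>x)\ge e^{-o(n)}\,\mathbb P_0(T_n>x+\varepsilon).\tag{L}$$

Together they transfer any continuous rate from $\mathbb P_0$ to $\mathbb P_n$. We obtain four exact conditions.

| Property | Holds at level $(k_n)$ if and only if |
|---|---|
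| tightness of $\sqrt n(T_n-m_n)$ | $\liminf k_n/n>0$ |
| central limit theorem, when $\sigma_n^2\to\sigma^2>0$ | $k_n/n\to1$ |
| upper bound (U) | $k_n/n\to1$ |
| lower bound (L) | $k_n=n$ for all large $n$ |

All the counterexamples use the alternating sum

$$A_n=U_{n,n}-U_{n,n-1}+U_{n,n-2}-\cdots,\qquad Y_n=1-2A_n=\int_0^1(-1)^{\#\{i:\,U_i>t\}}\,dt.$$

Section 2 collects the lemmas, Section 3 contains the main results, and Section 4 treats particular statistics.

## 2. SOME KNOWN FACTS AND LEMMAS

Under $\mathbb P_0$ the vector $(D_j)$ is uniform on the simplex. It has the law of $(\tau_j/\sum_i\tau_i)$, where the $\tau_j$ are independent standard exponential variables. If the indices are split into groups, the proportions within each group are again uniform on a simplex and are independent of the group totals.

For weights $|\beta_j|\le M$ with empirical variance $v(\beta)$, put

$$Z(\beta)=\sqrt n\sum_{j=1}^{n+1}\beta_j\Big(D_j-\frac1{n+1}\Big).$$

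Lindeberg's theorem and Bernstein's inequality for the $\tau_j$ give, uniformly in $\beta$ and with $c=c(M)>0$,

$$\mathbb E_0e^{iZ(\beta)}=e^{-v(\beta)/2}+o(1),\qquad \mathbb P_0(|Z(\beta)|>t)\le2e^{-ct^2}.\tag{2.1}$$

Since $A_n$ is a sum of $\lceil n/2\rceil$ spacings, under $\mathbb P_0$ it has the law of the median $U_{n,\lceil n/2\rceil}$. Call $(y_n)$ *admissible* if $y_n$ is a constant in $(0,1)$, or if $0<y_n\to0$ and $ny_n^2\to\infty$. The classical binomial tail estimates (cf. [13, Propositions 4.1 and 4.2]) then give

$$\mathbb P_0(Y_n>y_n)=(1-y_n^2)^{n/2}e^{o(ny_n^2)}.\tag{2.2}$$

Let $N(I)$ be the number of sample points in a set $I$. The frequency $N(I)/n$ is the average of the frequencies in all subsamples of size $k$. Jensen's inequality and Hoeffding's bound [10] therefore give

$$\mathbb P\big(\big|N(I)/n-|I|\big|>t\big)\le2e^{-2kt^2},\qquad\mathbb P\in\mathcal P_{n,k}.\tag{2.3}$$

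A *polynomial of degree at most $k$* is a finite sum of bounded functions, each depending on at most $k$ coordinates. Its mean is the same under all laws in $\mathcal P_{n,k}$.

Let $\mathsf E_i$ integrate out the $i$th coordinate. The orthogonal (Hoeffding) decomposition in $L^2(\mathbb P_0)$, see [14, Chapter 8], is

$$F=\sum_TF_T,\qquad F_T=\prod_{i\in T}(I-\mathsf E_i)\prod_{i\notin T}\mathsf E_i\,F.$$

We put $F_d=\sum_{|T|=d}F_T$. If $F=\prod_ig(u_i)$ with $\|g\|_2=1$, the numbers $\|F_d\|_2^2$ form the binomial distribution with parameters $n$ and $1-|\int g|^2$.

Let $W\subset[0,1]$ be a finite union of nondegenerate closed intervals. A function of the sample is *$W$-local* if it depends only on the unordered points in $W$ and on the numbers of points in the components of $[0,1]\setminus W$. The next proof bounds a point probability by the square of a polynomial, a classical device used in [1, 15].

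**Lemma 2.1.** Let $0<\kappa\le1$ and $|W|\le\kappa/100$. There are $C,c,n_0>0$ such that, for $n\ge n_0$, $k\ge\kappa n$, $\mathbb P\in\mathcal P_{n,k}$ and every $W$-local $F\ge0$,

$$\mathbb EF\le C\,\mathbb E_0F+e^{-cn}\sup F.$$

*Proof.* Regard $W$ and the components of its complement as $m$ letters $a$, with probabilities $\mu_a$ and counts $N_a$. By (2.3), the event
$$\Omega=\Big\{\sum_a|N_a/n-\mu_a|\le\kappa/100\Big\}$$
fails with probability at most $e^{-cn}$.

Split $\Omega$ according to the counts and the set $S$ of indices of the points in $W$. Here $|S|\le\kappa n/50$. For a fixed such $S$, the variables $(U_i)_{i\in S}$ are independent. Given their values, the other $n'=n-|S|$ variables are almost surely $(k-|S|)$-wise independent and uniform. It is therefore enough to prove

$$\mathbb P'(x)\le Cw_\mu(x).\tag{2.4}$$

Here $\mathbb P'$ is the law of the counts of any $n'$ such variables, $w_\mu$ is the multinomial law, $x_W=0$, and the other $x_a=N_a$ are as on $\Omega$.

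Put $\nu=x/n'$. Then
$$\sum_a\sqrt{\mu_a\nu_a}\ge\sum_{a\ne W}\min(\mu_a,N_a/n)\ge1-\kappa/50.$$
Let $\delta=\arccos(1-\kappa/50)$. For $\theta\in[-\delta,\delta]^m$, the function $g_\theta(a)=\sqrt{\nu_a/\mu_a}\,e^{i\theta_a}$ has norm one and satisfies $1-|\int g_\theta\,d\mu|^2\le0.08\kappa$.

Let $\psi$ be the average over $\theta$ of $e^{-i\theta\cdot x}\prod_{l=1}^{n'}g_\theta(u_l)$. Its value at a count vector $z$ is

$$\psi(z)=\sqrt{\frac{w_\nu(z)}{w_\mu(z)}}\ \prod_a\frac{\sin\delta(z_a-x_a)}{\delta(z_a-x_a)}.$$

Since $x$ is a mode of $w_\nu$, we have $w_\nu(x)\ge(n+1)^{-m}$ and $\|\psi\|_2^2\le(\pi/\delta)^mw_\nu(x)$.

Let $q$ be the projection of $\psi$ on the degrees at most $\lfloor(k-|S|)/2\rfloor$, a number that exceeds $0.4\kappa n$ for large $n$. The binomial law of the degree of a product function gives $\|\psi-q\|_2^2\le e^{-c'n}$. The function $q$ is symmetric, so $w_\mu(x)(q(x)-\psi(x))^2\le e^{-c'n}$. Hence $w_\mu(x)q(x)^2\ge w_\nu(x)/2$ for large $n$. As $q^2$ has degree at most $k-|S|$,

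$$\mathbb P'(x)\le\frac{\|q\|_2^2}{q(x)^2}\le2(\pi/\delta)^mw_\mu(x).$$

This proves (2.4). □

The next lemma shows that $e^{iZ(\beta)}$ has little weight in the highest degrees, however the weights oscillate. As in the theory of noise sensitivity [2], the degree distribution is computed by resampling.

**Lemma 2.2.** Let $(\beta_{n,j})$ be uniformly bounded and $F=e^{iZ(\beta)}$. Then

$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\sum_{d\ge(1-\varepsilon)n}\|F_d\|_2^2=0.$$

*Proof.* Let $\pi_n$ put mass $\|F_d\|_2^2$ at $1-d/n$. We must show that no limit point $\pi$ of $(\pi_n)$ has an atom at zero.

Set $\beta_j=0$ outside $1\le j\le n+1$. Pass to a further subsequence along which, for each $h\in\mathbb Z$,

$$\frac1n\sum_{j\le nt}\beta_j\beta_{j+h}\to\int_0^tc_h(u)\,du\quad\text{uniformly in }t\in[0,1],$$

with $c_h$ bounded. For almost every $t$ the sequence $(c_h(t))_h$ is positive definite. By Herglotz's theorem, there is a finite measure $\varrho$ on $[0,1]\times(\mathbb R/2\pi\mathbb Z)$ such that $\int_{\{t\in I\}}e^{ih\theta}\,d\varrho=\int_Ic_h$ for all intervals $I$. Its first marginal is $c_0(t)\,dt$.

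The operator $K=n^{-1}\sum_i\mathsf E_i$ multiplies $F_d$ by $1-d/n$. For fixed $r$ we thus have
$$\int\lambda^r\,d\pi_n=\langle K^rF,F\rangle=\mathbb E_0e^{i(Z'-Z)},$$
where $Z'$ is computed after resampling a random coordinate $r$ times. The chosen coordinates are distinct with probability $1-o(1)$.

In that case, the two samples arise from one independent sample of size $n+r$ by deleting two disjoint sets of $r$ points. The ranks of the deleted points are uniformly random and independent of the spacings $d_j$ of the large sample. Let $a_j$ and $a_j'$ count the deleted ranks below $j$ in the two sets. Then

$$Z'-Z=\sqrt n\sum_j\gamma_jd_j,\qquad\gamma_j=\beta_{j-a_j'}-\beta_{j-a_j},\qquad\sum_j\gamma_j=O(r).$$

By (2.1), the conditional mean of $e^{i(Z'-Z)}$ given the ranks is $\exp(-\sum_j\gamma_j^2/2n)+o(1)$.

Let $u_l,u_l'$ be independent uniform variables and $\Delta(t)=\sum_{l\le r}(1_{u_l\le t}-1_{u_l'\le t})$. Letting $n\to\infty$ gives

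$$\int\lambda^r\,d\pi=\mathbb E\exp\int\big(e^{i\theta\Delta(t)}-1\big)\,d\varrho(t,\theta).$$

Let $\Pi$ be a Poisson process with intensity $\varrho$. By Campbell's formula, the right side equals $\mathbb E\prod_{(t,\theta)\in\Pi}e^{i\theta\Delta(t)}=\mathbb E|\phi(\Pi)|^{2r}$, where

$$\phi(\Pi)=\int_0^1\exp\Big(i\sum_{(t,\theta)\in\Pi}\theta\,1_{u\le t}\Big)du.$$

Thus $\pi$ is the law of $|\phi(\Pi)|^2$.

We show by induction on $p$ that $\phi\ne0$ almost surely for $p$ independent points with law proportional to $\varrho$. For $p=0$ we have $\phi=1$. For $p\ge1$, by symmetry it suffices to consider the event that $(t_1,\theta_1)$ has the smallest first coordinate. Let $\phi'$ be the value for the other points, and let $\alpha$ be the sum of their angles. Then
$$\phi=\phi'-t_1e^{i\alpha}+t_1e^{i(\alpha+\theta_1)}.$$
So $\phi=0$ implies $|\phi'-t_1e^{i\alpha}|=t_1$, that is,

$$|\phi'|^2=2t_1\operatorname{Re}(\phi'e^{-i\alpha}).$$

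Almost surely $\phi'\ne0$, and then at most one value of $t_1$ solves this equation. Since $t_1$ has a density and is independent of the other points, this has probability zero. □

We now prepare the counterexamples. Let $V_1,\dots,V_n$ be independent uniform variables, with spacings $d_m=V_{n,m+1}-V_{n,m}$ for $0\le m\le n$. Attach a sign $\xi_i$ to each $V_i$, let $\xi_{(i)}$ be the sign attached to $V_{n,i}$, and put $\eta_m=\prod_{i>m}\xi_{(i)}$. If the signs are independent and fair, so are $\eta_0,\dots,\eta_{n-1}$, while $\eta_n=1$.

**Lemma 2.3.** Suppose that, given $V$, the signs are fair and $k$-wise independent. Then both samples below have laws in $\mathcal P_{n,k}$, and

$$U_i=\frac{1-\xi_iV_i}2\quad\text{gives}\quad Y_n=\sum_{m\text{ even}}\eta_md_m,\tag{2.5}$$

$$U_i=\frac{V_i+1_{\xi_i=-1}}2\quad\text{gives}\quad Y_n=\sum_{m:\ (-1)^{n-m}=\eta_0}\eta_md_m.\tag{2.6}$$

*Proof.* Any $k$ of the pairs $(V_i,\xi_i)$ are independent and uniform, which proves the first claim.

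Let $V_{n,m}<v<V_{n,m+1}$. In both cases the integrand defining $Y_n$ equals $\eta_m$ at $t=(1+v)/2$. In the first case it equals $(-1)^m\eta_m$ at $t=(1-v)/2$. In the second it equals $(-1)^{n-m}\eta_0\eta_m$ at $t=v/2$. Integration over $v$ gives the formulas. □

Changing the signs of whole blocks is a familiar source of limited independence; compare [3, 5]. We use it as follows. Let $s(L+g)\le n$. For $1\le w\le s$, let $G_w$ consist of the $L$ consecutive integers starting at $(w-1)(L+g)$, and suppose that each $G_w$ contains an even integer. Put

$$R_w=\sum_{m\in G_w,\ m\text{ even}}\eta_md_m,\qquad\chi_w=\operatorname{sign}R_w,\qquad\zeta_w=\chi_w\chi_{w+1},\qquad\chi_{s+1}=1.$$

**Lemma 2.4.** Let $h$ be the density, relative to the uniform law on $\{-1,1\}^s$, of $l$-wise independent fair signs (any density if $l=0$). Given $V$, let $\xi$ have density $h(\zeta)$. Then the sample (2.5) is $k$-wise independent for all $k\le n$ with $k<(l+1)(g+1)$.

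*Proof.* Let $\max G_w<i\le w(L+g)$; there are $g+1$ such indices. Reversing $\xi_{(i)}$ reverses $R_1,\dots,R_w$ and preserves the other block sums. So it reverses $\zeta_w$ and no other coordinate of $\zeta$.

Consequently $\prod_{w\in S}\zeta_w$ is odd in each of $|S|(g+1)$ signs, and is orthogonal to every function of fewer signs. Since $h-1$ is a combination of such products with $|S|\ge l+1$, Lemma 2.3 applies. □

**Lemma 2.5.** Let $0<\kappa'<1$. There are $\gamma,\varepsilon>0$ such that, for all large $s$, some density $h$ of $\lfloor\kappa's\rfloor$-wise independent fair signs satisfies $h(\zeta)\ge e^{\gamma s}$ whenever at most $2\varepsilon s$ coordinates of $\zeta$ are negative.

*Proof.* Let $l=\lfloor\kappa's\rfloor$ and $0<a<t<1$. Write

$$\Psi(z,\zeta)=\prod_{w=1}^s\frac{z+a\zeta_w}{1+az\zeta_w}=\sum_{p\ge0}z^p\psi_p(\zeta).$$

Since $|\Psi|\le1$ for $|z|\le1$, we have $|\psi_p|\le1$. Each term in the expansion of $\psi_p$ contains at least $s-p$ of the constant terms $a\zeta_w$. Hence, for $p<s-l$, the function $\psi_p$ is orthogonal to all functions of $l$ coordinates. Put

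$$h=1+(1-t)t^{l-s}\sum_{p<s-l}t^p\psi_p.$$

The omitted terms of the series sum to at most $t^{s-l}/(1-t)$ in absolute value. Thus $h\ge(1-t)t^{l-s}\Psi(t,\zeta)>0$, and $h$ is an $l$-wise independent density.

For $t$ close to $1$ we have $t^{\kappa'-1}\cdot2t/(1+t^2)>1$. Choose $a<t$ with $t^{\kappa'-1}(t+a)/(1+at)>1$. Each negative coordinate multiplies $\Psi(t,\zeta)$ by a fixed positive factor, so the claim holds for small $\gamma$ and $\varepsilon$. □

## 3. LIMIT THEOREMS FOR $k$-WISE INDEPENDENT UNIFORM RANDOM VARIABLES

We begin with the size of the fluctuations.

**Theorem 3.1.**

(1) For every $\kappa\in(0,1]$ there are $C,c>0$ such that, if $k\ge\kappa n$, $\mathbb P\in\mathcal P_{n,k}$ and $\max_j|B_{n,j}|\le1$, then
$$\mathbb P\big(\sqrt n\,|T_n-m_n|>t\big)\le Ce^{-ct^2},\qquad t>0.$$

(2) For $1\le k<n$ there is $\mathbb P\in\mathcal P_{n,k}$ with
$$\mathbb EY_n\ge\frac{\sqrt{\min(k,n-k)}}{20k},\qquad\mathbb EY_n^2\le\frac8k.$$

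Consequently, tightness of $\sqrt n(T_n-m_n)$ holds at level $(k_n)$ if and only if $\liminf k_n/n>0$.

*Proof.* (1) Fix an integer $M\ge300/\kappa$. For $1\le w\le M$, put

$$I_w=\Big\{j:\frac{w-1}M<\frac j{n+1}\le\frac wM\Big\},\qquad W_w=\Big[\frac{w-2}M,\frac{w+1}M\Big]\cap[0,1],$$

$$X_w=\sqrt n\sum_{j\in I_w}B_{n,j}\Big(D_j-\frac1{n+1}\Big).$$

Let $\widetilde X_w=X_w$ if all the intervals $[U_{n,j-1},U_{n,j}]$ with $j\in I_w$ lie in $W_w$, and let $\widetilde X_w=0$ otherwise. Then $\widetilde X_w$ is $W_w$-local, and (2.3) gives $\mathbb P(\widetilde X_w\ne X_w)\le e^{-cn}$ for large $n$. By Lemma 2.1 and (2.1),

$$\mathbb P(|X_w|>t)\le Ce^{-ct^2}+2e^{-cn}.$$

Since $|X_w|\le2\sqrt n$, the last term and the small values of $n$ can be absorbed by changing the constants. It remains to note that $\sqrt n(T_n-m_n)=\sum_wX_w$.

(2) Apply Lemma 2.4 with
$$L=\min(k,n-k),\qquad g=k,\qquad s=\lfloor n/(L+k)\rfloor,\qquad l=0,$$
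and with $h$ concentrated at $(1,\dots,1)$. Then $n/4k\le s\le n/k$. Each block has at least $L/3$ even elements; when $L=1$, this is because $k=1$ or $s=1$.

The construction makes every block sum positive. Thus $Y_n$ has the law that $R_0+\sum_{w=1}^s|R_w|$ has for independent signs, where $R_0$ collects the remaining terms of (2.5). We have $\mathbb ER_0\ge0$, $\mathbb ER_0^2\le2/n$ and $\mathbb ER_w^2\le2L/n^2$. The inequalities of Khintchine and Jensen give $\mathbb E|R_w|\ge\sqrt{L/6}/(n+1)$. Both bounds follow.

Finally, suppose that $k_n/n\to0$ along a subsequence. By (2) and the Paley–Zygmund inequality, $|Y_n|>1/(40\sqrt{k_n})$ with probability bounded away from zero along it. So tightness fails. □

A fixed fraction of independence preserves the order of the fluctuations. The next theorem shows that it does not preserve their law.

**Theorem 3.2.** The following are equivalent.

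(1) $k_n/n\to1$.

(2) For every bounded array with $\sigma_n^2\to\sigma^2>0$ and all $\mathbb P_n\in\mathcal P_{n,k_n}$,
$$\sqrt n\,(T_n-m_n)\xrightarrow{d}N(0,\sigma^2).$$

*Proof.* If (1) fails, then $k_n\le\kappa n$ along a subsequence for some $\kappa\in(0,1)$. Apply Theorem 3.1(2) with $k=\lfloor\kappa n\rfloor$. Then $\sqrt nY_n$ has bounded second moments, and its means stay away from zero. So it cannot converge to a centred normal law.

Assume (1), and let $|B_{n,j}|\le1$. Fix an integer $r\ge1$, and define $X_w,\widetilde X_w$ as above with $M=600r$. Take any $w_1,\dots,w_r$ and real $\alpha_1,\dots,\alpha_r$. Put
$$W=\bigcup_lW_{w_l},\qquad F=\exp\Big(i\sum_l\alpha_l\widetilde X_{w_l}\Big).$$
Then $F$ is $W$-local, and Lemma 2.1 applies with $\kappa=1/2$. We claim that

$$\mathbb E_nF-\mathbb E_0F\to0.\tag{3.1}$$

We may assume that $a=n-k_n\ge1$. Let $\ell=\lceil\sqrt{an}\rceil$, so that $a=o(\ell)$ and $\ell=o(n)$. Define

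$$p=\binom n\ell^{-1}\sum_{|S|=\ell}\ \sum_{R\subset S,\ |R|\ge a}\ \prod_{i\in R}\mathsf E_i\prod_{i\in S\setminus R}(I-\mathsf E_i)\,F.$$

The function $p$ is $W$-local, has degree at most $k_n$, and satisfies $|p|\le3^\ell$.

Its component $p_T$ equals $F_T$ times the probability that a uniform random $\ell$-set $S$ has $|S\setminus T|\ge a$. By Chebyshev's inequality, this probability tends to one uniformly over $|T|\le(1-\varepsilon)n$. Moreover, $F$ differs by $o(1)$ in $L^2(\mathbb P_0)$ from a function covered by Lemma 2.2. Therefore $\|F-p\|_2\to0$.

Since $\mathbb E_np=\mathbb E_0p$, Lemma 2.1 gives

$$|\mathbb E_nF-\mathbb E_0F|\le\mathbb E_n|F-p|+\mathbb E_0|F-p|\le(C+1)\|F-p\|_2+e^{-cn}(1+3^\ell)\to0.$$

This proves (3.1).

By Theorem 3.1(1), the vectors $(X_{w_1},\dots,X_{w_r})$ have uniformly sub-Gaussian tails under both $\mathbb P_n$ and $\mathbb P_0$. By (3.1), their laws have the same limit along any subsequence where both converge. Hence
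$$\mathbb E_n\prod_lX_{w_l}-\mathbb E_0\prod_lX_{w_l}\to0.$$
Summing over the $M^r$ choices of indices shows that the $r$th moments of $\sqrt n(T_n-m_n)$ under $\mathbb P_n$ and $\mathbb P_0$ differ by $o(1)$. By (2.1), the latter converge to the $r$th moment of $N(0,\sigma^2)$. As $r$ is arbitrary, the method of moments gives (2). □

We turn to upper bounds for small probabilities.

**Theorem 3.3.**

(1) If $\mathbb P\in\mathcal P_{n,k}$ and $\max_j|B_{n,j}|\le1$, then for every $x$,
$$\mathbb P(T_n>x)\le2\binom nk\,\mathbb P_0\Big(T_n>x-\frac{4(n-k)}n\Big).\tag{3.2}$$

(2) For every $\kappa\in(0,1)$ there is $c>0$ such that, for every admissible $(y_n)$, some $\mathbb P_n\in\mathcal P_{n,\lfloor\kappa n\rfloor}$ satisfy
$$\mathbb P_n(Y_n>y_n)\ge e^{cny_n^2}\,\mathbb P_0(Y_n>y_n)\quad\text{for all large }n.\tag{3.3}$$

Consequently, (U) holds at level $(k_n)$ if and only if $k_n/n\to1$.

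*Proof.* (1) We may assume $k<n$. Let $\rho_1<\dots<\rho_k$ be the ranks occupied by $U_1,\dots,U_k$ in the whole sample, with ties broken by index. Put $\rho_0=0$ and $\rho_{k+1}=n+1$, and let $j(i)$ maximize $B_{n,j}$ over $\rho_{i-1}<j\le\rho_i$. If $D_1',\dots,D_{k+1}'$ are the spacings of the independent subsample $U_1,\dots,U_k$, then

$$T_n\le T^\rho:=\sum_iB_{n,j(i)}D_i'.$$

Thus $\mathbb P(T_n>x)\le\sum_\rho\mathbb P(T^\rho>x)$, where the sum is over the $\binom nk$ deterministic rank sets.

Fix $\rho$. Under $\mathbb P_0$, let $\omega$ be the total length of the spacings $D_j$ whose indices are not among the $j(i)$. The variable $T^*=\sum_iB_{n,j(i)}D_{j(i)}/(1-\omega)$ has the law of $T^\rho$ and is independent of $\omega$. Also $T_n\ge T^*-2\omega$. By Markov's inequality, $\omega\le2(n-k)/n$ with probability at least $1/2$. This proves (3.2).

(2) Choose $\kappa'\in(\kappa,1)$ and an integer $Q$ with $\kappa'Q/(Q+1)>\kappa$. Take $\gamma,\varepsilon$ from Lemma 2.5, and choose $K>1$ with $2K^{-\varepsilon}\le e^{-1}$. Write $y=y_n$, and put

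$$L=2\lceil K/y^2\rceil,\qquad g=QL,\qquad s=\lfloor n/(L+g)\rfloor,\qquad l=\lfloor\kappa's\rfloor.$$

For large $n$, the ratio $s/(ny^2)$ lies between positive constants depending only on $\kappa$, and $(l+1)(g+1)>\kappa n$. Lemmas 2.4 and 2.5 now define $\mathbb P_n$.

Let $\mathcal N$ be the event that more than $\varepsilon s$ of the $\chi_w$ are negative. Outside $\mathcal N$, at most $2\varepsilon s$ of the $\zeta_w$ are negative. Realizing $\mathbb P_0$ by (2.5) with independent signs, we obtain

$$\mathbb P_n(Y_n>y)\ge e^{\gamma s}\,\mathbb P_0(\{Y_n>y\}\setminus\mathcal N).\tag{3.4}$$

Write $d_m=\tau_m/\sum_i\tau_i$. Then $Y_n>y$ exactly when
$$\Sigma=\sum_{m=0}^n(\eta_m1_{m\text{ even}}-y)\tau_m>0.$$
Take $\lambda=y/(1-y^2)$. At $\lambda$, the moment generating function of a summand is $1-y^2$ for odd $m$, is $1$ for even $m<n$, and is $1+y$ for even $m=n$. Hence $\mathbb E_0e^{\lambda\Sigma}\le2(1-y^2)^{n/2}$.

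Under the law tilted by $e^{\lambda\Sigma}$, the variables $\eta_m\tau_m$ with $m<n$ even are independent. Each has the law of $(1+y)\tau-(1-y)\tau'$ for independent standard exponentials $\tau,\tau'$, so it has mean $2y$ and variance at most $4$. By Chebyshev's inequality, each block sum is negative with probability at most $1/K$, independently of the others. Therefore

$$\mathbb P_0(\{Y_n>y\}\cap\mathcal N)\le2(1-y^2)^{n/2}\,2^sK^{-\varepsilon s}\le2(1-y^2)^{n/2}e^{-s}.$$

By (2.2), this is $o(\mathbb P_0(Y_n>y))$. Now (3.4) gives (3.3).

If $k_n/n\to1$, then $\binom n{k_n}=e^{o(n)}$ and (3.2) gives (U). Otherwise, (3.3) with constant $y_n$ and the continuity of the rate in (2.2) contradict (U) along a subsequence. □

**Remark 3.4.** Let $b_n\to\infty$ and $b_n/\sqrt n\to0$. For bounded arrays with $\sigma_n^2\to\sigma^2>0$, the moderate deviation principle of [13, Theorem 3.1] states that

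$$b_n^{-2}\log\mathbb P_0\big(\sqrt n\,|T_n-m_n|>rb_n\big)\to-r^2/(2\sigma^2),\qquad r>0.$$

Take $y_n=rb_n/\sqrt n$ in (3.3). Unless $k_n/n\to1$, the principle then fails at level $(k_n)$, for every speed $b_n$ and every $r$. By (3.2), its upper bound holds if $k_n\ge n/2$ and $\log\binom n{k_n}=o(b_n^2)$. We have not determined whether $k_n/n\to1$ suffices for the full principle.

The large deviation lower bound can fail even when every proper subsample is independent.

**Theorem 3.5.** For $n\ge2$ there is an exchangeable $\mathbb P_n\in\mathcal P_{n,n-1}$, with density at most $2$, under which $1/4\le A_n\le3/4$ almost surely. For every $0<y<1/2$ these laws satisfy

$$\lim_{n\to\infty}\frac1n\log\mathbb P_n(Y_n>y)=\frac12\log\frac{1+\sqrt{1-4y^2}}2<\frac12\log(1-y^2).\tag{3.5}$$

Consequently, (L) holds at level $(k_n)$ if and only if $k_n=n$ for all large $n$.

*Proof.* Use the sample (2.6), and let
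$$H_\pm=\sum_{m:\ (-1)^{n-m}=\pm1}d_m,$$
so that $H_++H_-=1$. Given $V$, choose $\xi$ uniformly among the sign vectors whose product $\eta_0$ selects the smaller of $H_+$ and $H_-$. Fair signs conditioned on their product are $(n-1)$-wise independent, so Lemma 2.3 applies. The law is exchangeable and is obtained by conditioning on an event of probability $1/2$.

Put $H=\min(H_+,H_-)$. By (2.6), $|Y_n|\le H\le1/2$, which proves the assertion about $A_n$. Also $H\to1/2$ in probability.

Condition on $(\eta_0,H)$. The sum (2.6) has $N=n/2+O(1)$ terms, and the ratios $d_m/H$ in it are uniform on a simplex. All but at most two of its signs are independent and fair. So the number $J$ of positive signs is within two of a $\operatorname{Bin}(N,1/2)$ variable.

Given $J$, the variable $(1+Y_n/H)/2$ is a sum of $J$ out of $N$ uniform spacings. For $0<z<1$ and $p=(1+z)/2$, it follows that

$$\mathbb P_n(Y_n/H>z\mid\eta_0,H)=\mathbb P(J'<J\mid\eta_0),$$

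where $J'\sim\operatorname{Bin}(N-1,p)$ is independent of $J$. For either value of $\eta_0$, Cramér's theorem shows that the $N$th root of this probability converges to

$$\inf_{\lambda>0}\frac{1+e^\lambda}2\big(1-p+pe^{-\lambda}\big)=\frac{1+\sqrt{1-z^2}}2.$$

Since $H\le1/2$, the choice $z=2y$ gives the upper bound in (3.5). Since $H\to1/2$ in probability, letting $z\downarrow2y$ gives the lower bound. The strict inequality follows from $\sqrt{1-4y^2}<1-2y^2$.

Finally, $\mathbb P_n(Y_n>1/2)=0<\mathbb P_0(Y_n>3/4)$. So (L) fails if $k_n<n$ infinitely often. It is trivial when $k_n=n$ for all large $n$. □

## 4. SOME APPLICATIONS

### 4.1. The median and the alternating sum

Under $\mathbb P_0$, the median $M_n=U_{n,\lceil n/2\rceil}$ and the alternating sum $A_n$ have the same law. For $S_n=M_n$ or $A_n$, consider the two classical conclusions

$$\sqrt n\,(S_n-\tfrac12)\xrightarrow{d}N(0,\tfrac14),\tag{4.1}$$

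$$\frac1n\log\mathbb P_n(S_n<\tfrac12-r)\to\tfrac12\log(1-4r^2),\qquad0<r<\tfrac12.\tag{4.2}$$

The amount of independence they require is not determined by that common law. Part (1) below is elementary and is included for comparison.

**Proposition 4.1.** Each assertion refers to all choices of $\mathbb P_n\in\mathcal P_{n,k_n}$.

(1) For $M_n$, (4.1) holds if $k_n\to\infty$, and (4.2) holds if $k_n/n\to1$.

(2) For $A_n$, (4.1) holds if and only if $k_n/n\to1$. For each fixed $r$, (4.2) holds if and only if $k_n=n$ for all large $n$.

*Proof.* The event $M_n\le x$ is the event $N([0,x])\ge\lceil n/2\rceil$. The first $k_n$ moments of this count are binomial, so the method of moments with $x=1/2+t/\sqrt n$ gives (4.1).

The order statistics of the first $k$ variables satisfy $U_{k,i-(n-k)}\le U_{n,i}\le U_{k,i}$. If $k/n\to1$ and $i=\lceil n/2\rceil$, both bounds obey (4.2) by [13, Proposition 4.2]. This proves (1).

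Part (2) follows from Theorem 3.2, whose counterexample is $A_n$, together with (2.2) and Theorem 3.5. □

### 4.2. Cyclic allocation

Suppose that $q\ge2$ servers take turns in a fixed cyclic order, with a handover at each time $U_i$. The total service time of server $a$ is
$$S_{n,a}=\sum_{j\equiv a\ (\mathrm{mod}\ q)}D_j.$$

**Proposition 4.2.** Fix $q$ and let $\mathbb P_n\in\mathcal P_{n,k_n}$. If $\liminf k_n/n>0$, then $\sqrt n(S_{n,a}-1/q)$ has uniformly sub-Gaussian tails. If $k_n/n\to1$, then the vector $\big(\sqrt n(S_{n,a}-1/q)\big)_{a\le q}$ converges to a centred normal vector with covariances $\delta_{ab}/q-1/q^2$. For $q=2$, neither condition can be weakened.

*Proof.* Since $\sum_jD_j=1$, a linear combination $\sum_a\alpha_aS_{n,a}$ differs by a constant from a statistic (1.1) with a bounded array. Its mean under $\mathbb P_0$ is $\sum_a\alpha_a/q+O(1/n)$, and
$$\sigma_n^2\to\frac1q\sum_a\alpha_a^2-\Big(\frac1q\sum_a\alpha_a\Big)^2.$$
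Theorems 3.1 and 3.2 and the Cramér–Wold device give the first two assertions. For $q=2$ the service times are $A_n$ and $1-A_n$, so the counterexamples in those theorems apply. □
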